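# FRACTIONAL AVERAGING ACCELERATES PROJECTION ALGORITHMS FOR STRONGLY PSEUDO-MONOTONE VARIATIONAL INEQUALITIES THAT ARE WELL CONDITIONED IN AN UNKNOWN INNER PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with an $\eta$-strongly pseudo-monotone, $L$-Lipschitz operator on a Hilbert space. With $\kappa=L/\eta$, the golden ratio projection algorithm of Chu and Zhang has a guaranteed R-linear factor $1-O(\kappa^{-2})$, and the best known order is $1-\Theta(\kappa^{-1})$. We replace golden ratio averaging by a fractional power of it. Suppose that the condition number of the operator is at most $1/q$ in some equivalent inner product, where $0<q<1$. The new algorithm does not use this inner product, needs one evaluation and one ordinary projection per iteration, and has factor at most $1-c(q)\kappa^{-\pi/(\pi+2\arcsin q)}$. For each fixed $q$ this order is optimal among linear span methods, and stationary one-evaluation schemes of bounded memory cannot attain it. A restarted version attains the better of this order and $1-c/\kappa$ asymptotically, without knowing $\eta$, $L$ or $q$. Both algorithms store past iterates.

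**Keywords.** Strongly pseudo-monotone, Variational inequality problem, Projection method, Fractional averaging, R-linear rate, Lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a nonzero real Hilbert space $H$, and let $A:H\to H$. The problem VI$(A,C)$ asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solutions are the fixed points of $P_C(I-\lambda A)$, for any $\lambda>0$. We take $A$ to be $\eta$-strongly pseudo-monotone and $L$-Lipschitz, and ask how the linear rate of projection methods depends on $\kappa=L/\eta$.

The classical iteration $x_{n+1}=P_C(x_n-\lambda Ax_n)$ converges linearly for $0<\lambda<2\eta/L^2$ [9]. Building on the golden ratio algorithm of Malitsky [14], Chu and Zhang [3] studied
$$w_n=\frac{\psi-1}{\psi}x_n+\frac1\psi w_{n-1},\qquad x_{n+1}=P_C(w_n-\lambda_nAw_n),\tag{1.2}$$
with a self-adaptive step-size governed by a parameter $\mu<\min\{\sqrt{2\lambda_1\eta},2\eta/L\}$. Their main result [3, Theorem 3.2] is R-linear convergence. Its proof gives a factor $1-O(\kappa^{-2})$, and choosing $\mu$ requires information on $\eta$ and $L$.

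Better rates are known. Nesterov and Scrimali [16] obtained the factor $1-\Theta(1/\kappa)$ for strongly monotone operators. The scheme
$$x_{n+1}=P_C\big(x_n-\lambda(2Ax_n-Ax_{n-1})\big)\tag{1.3}$$
of Malitsky and Tam [15] needs one projection and one evaluation per iteration. For a variant of it, Kotsalis, Lan and Li [10] proved the factor $1-\Theta(1/\kappa)$ under a condition that covers strong pseudo-monotonicity. Recent papers treat adaptive step-sizes, sharp parameter ranges and weaker smoothness conditions [5, 17, 18, 19]. Over the whole class, the order $1/\kappa$ is optimal for linear span methods.

However, $\kappa$ depends on the inner product, while (1.1) does not. A discretized elliptic operator, for instance, has a large $\kappa$ but a bounded condition number in the energy inner product. One response is to learn a preconditioner or a Jacobian. This has been done for convex minimization [11, 21] and for monotone equations with a Lipschitz Jacobian [6]. But projecting onto $C$ in a good metric can be as hard as solving (1.1). Another response is polynomial acceleration [1, 4], which applies to linear equations and, locally, to smooth unconstrained ones.

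The purpose of this paper is to show that the mere existence of a good inner product permits global acceleration for nonlinear, nonsmooth, constrained problems. Call $A$ *$q$-conditioned* if its condition number is at most $1/q$ in some equivalent inner product (Definition 2.2). This always holds with $q=1/\kappa$. Put
$$\nu=1+\frac2\pi\arcsin q.\tag{1.4}$$
The results are as follows.

- For $q$-conditioned $A$ with $q<1$, Algorithm 1 with suitable parameters has factor at most $\exp(-cq^3(1-q^2)\kappa^{-1/\nu})$, where $c>0$ is absolute (Theorem 3.2). For example, if $q=1/2$, the number of iterations per digit of accuracy falls from order $\kappa$ to order $\kappa^{3/4}$.
- Under the hypotheses of [3], and with no knowledge of any constant, Algorithm 2 has factor at most
$$\exp\big(-c\max\{\kappa^{-1},\,q^3(1-q^2)\kappa^{-1/\nu}\}\big)$$
for every $q$ such that $A$ is $q$-conditioned (Theorem 4.1). It thus retains the best known order on every problem, and improves the exponent when $q$ stays bounded away from zero.
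- For fixed $q\in(0,1)$, no linear span method improves the order $\kappa^{-1/\nu}$ (Theorem 5.2). Stationary one-evaluation schemes of bounded memory cannot improve the order $\kappa^{-1}$ (Theorem 5.3).

We know of no earlier exponent below one for this nonlinear class. Several ingredients are borrowed. The averaging in (1.2) comes from [14], the extrapolation from [10, 15], and the weights are those of discretized fractional calculus [13]. The proof factors a noncausal multiplier, in the tradition of Zames and Falb [20]; see [12] for such arguments in optimization. The observation that a coercive form tolerates a small multiple of the Hilbert transform in time goes back to Kaplan [7], and a related notion of phase for nonlinear systems appears in [2]. Theorem 5.2 uses the classical conformal mapping argument for polynomial methods [1, 4].

Section 2 contains definitions and scalar estimates. Sections 3 and 4 present and analyze the two algorithms. Section 5 gives examples and the lower bounds.

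## 2. Preliminaries

The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\,P_Cx-y\rangle\ge0,\quad\forall x\in H,\ y\in C.\tag{2.1}$$

**Definition 2.1.** The mapping $A$ is *$\eta$-strongly pseudo-monotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$, and *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$, for all $x,y\in H$. The *factor* of a sequence $\{x_n\}$ is $\limsup_n\|x_n-x^*\|^{1/n}$. Convergence is *R-linear* if the factor is less than one.

**Definition 2.2.** Let $q\in(0,1]$. The mapping $A$ is *$q$-conditioned* if there is a bounded, self-adjoint, positive operator $M$ such that, with $\|x\|_M=\langle Mx,x\rangle^{1/2}$, for all $x,y,z\in H$,
$$\langle Ax-Ay,z\rangle\le\|x-y\|_M\|z\|_M,\tag{2.2}$$
$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge q\|x-y\|_M^2.\tag{2.3}$$

The property is preserved when $q$ decreases. The choice $M=LI$ gives $q=1/\kappa$.

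**Lemma 2.3.** If $A$ is $\eta$-strongly pseudo-monotone, $L$-Lipschitz and satisfies (2.2)–(2.3), then $\eta\le L$ and
$$\eta\|z\|^2\le\|z\|_M^2\le (L/q)\|z\|^2,\quad\forall z\in H.\tag{2.4}$$

*Proof.* Replacing $z$ by $-z$ if necessary, assume $\langle A0,z\rangle\ge0$. For $t>0$,
$$t\max\{\eta\|z\|^2,q\|z\|_M^2\}\le\langle A(tz),z\rangle\le\langle A0,z\rangle+t\min\{L\|z\|^2,\|z\|_M^2\}.$$
Divide by $t$ and let $t\to\infty$. □

**Definition 2.4.** For $p\in[0,1]$ and $s>0$, the *fractional averaging weights* $\omega_j(p,s)$ are given by
$$\Big(\frac{s}{1+s-\zeta}\Big)^p=\sum_{j\ge0}\omega_j(p,s)\zeta^j,\quad|\zeta|<1+s.$$

Explicitly, $\omega_0=(s/(1+s))^p$ and $\omega_j=\frac{j-1+p}{j(1+s)}\omega_{j-1}$. The weights are nonnegative and sum to one. For $p=1$ they give the average in (1.2) with $\psi=1+s$. For $p=0$ there is no averaging.

For $0<p<1/2$ and $0<s\le1$ we write
$$\varphi=\pi p,\quad q=\sin\varphi,\quad\sigma=\tfrac56(\cos\varphi)^{1/p}s,\quad\tau=(5/6)^p,\quad r=\tau q,\tag{2.5}$$
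$$u(\zeta)=\frac{s}{1+s-\zeta},\qquad a(\zeta)=u(\zeta)^p,\qquad b(\zeta)=(2\zeta-\zeta^2)\Big(\frac{\sigma}{1+\sigma-\zeta}\Big)^p.$$
With this $q$, the number in (1.4) is $\nu=1+2p$.

**Lemma 2.5.** Let $0<\delta\le\pi/2$ and
$$0\le X\le\min\{p\log\sec\delta,\ p\log(4/3)+\log\sec\varphi\},$$
where $\sec(\pi/2)=\infty$. Then $\cos(\varphi-p\delta)-\cos\varphi\cosh X\ge qp\delta/30$.

*Proof.* Put $y=p\delta\le\varphi/2$. We use $\cosh t\le1+0.55t^2$ for $|t|\le1$.

Suppose first that $\delta\le0.45\pi$. The function $\log\sec$ is convex, vanishes at $0$, and satisfies $\log\sec(0.45\pi)<1.86<\frac43(0.45\pi)$. Hence $X\le4y/3$. Since $y\le0.45\varphi<0.71$, we have $\sin y\ge0.9y$ and $\cosh X-\cos y\le1.5y^2\le0.675\varphi y$. Using $\varphi\cos\varphi\le q$, we obtain
$$\cos(\varphi-y)-\cos\varphi\cosh X=q\sin y-\cos\varphi\,(\cosh X-\cos y)\ge0.225\,qy.$$

Now suppose that $\delta>0.45\pi$. Then $\cos(\varphi-y)\ge\cos(0.55\varphi)\ge1-0.152\varphi^2$. Put $k=(4/3)^p$, so that $k<1.155$ and $\log k\le\varphi/10$. From $e^X\le k/\cos\varphi$ and $q\ge2\varphi/\pi$,
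$$\cos\varphi\cosh X\le\cosh(\log k)-\frac{q^2}{2k}\le1+0.006\varphi^2-0.175\varphi^2.$$
The difference is therefore at least $0.017\varphi^2\ge qy/30$. □

**Lemma 2.6.** Let $R>1$ satisfy $R^2\le1+\sigma/5$. Then $\tau a(R^2)\le1$, and on the circle $|\zeta|=R$,
$$\frac{r^2|a|^2-|\bar b-\tau a|^2}{2r}\ \ge\ \frac{p\cos\varphi}{300}|u|^2-\frac{500\,s^{2p}}{p}|1-\zeta|^2.\tag{2.6}$$

*Proof.* We have $R^2-1\le s/6$, which gives the first claim. Also $R-1\le\sigma/10\le s/12$.

By symmetry, assume $\operatorname{Im}\zeta\ge0$. Write
$$1+s-\zeta=d_1e^{-i\theta_1},\qquad1+\sigma-\zeta=d_2e^{-i\theta_2},\qquad d=|1-\zeta|,$$
with $\theta_1,\theta_2\in[0,\pi/2)$, and put $\delta=\pi/2-\theta_1$. Then $d\le d_1$ and $d_2\le d_1\le d_2+s-\sigma$. Moreover, $d_2\ge0.9\sigma$ and $d_2\ge\operatorname{Im}\zeta=d_1\cos\delta$. Consequently
$$1\le\frac{d_1}{d_2}\le\min\Big\{\sec\delta,\ \frac{s}{0.9\sigma}\Big\},\qquad\frac{s}{0.9\sigma}=\frac43(\sec\varphi)^{1/p}.$$
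So $X=p\log(d_1/d_2)$ satisfies the hypothesis of Lemma 2.5.

Since $2\zeta-\zeta^2=1-(1-\zeta)^2$, we have $\bar b/a=K\big(1-(1-\bar\zeta)^2\big)$, where
$$K=\tau\cos\varphi\;e^{X}e^{-i\theta},\qquad0\le\theta=p(\theta_1+\theta_2)\le\varphi-p\delta.$$
In particular, $0.91\cos\varphi\le|K|\le(10/9)^p<1.06$. By Lemma 2.5,
$$r^2-|K-\tau|^2=2\tau|K|(\cos\theta-\cos\varphi\cosh X)\ge2r|K|\,p\delta/30,$$
and therefore $|K-\tau|\le r-|K|p\delta/30$. The law of cosines in the triangle with vertices $0$, $1+s$, $\zeta$ gives
$$\delta\ge\cos\theta_1=\frac{d_1^2+(1+s)^2-R^2}{2(1+s)d_1}\ge\frac{d_1+s/d_1}{4}\ge\frac{d+|u|}4.$$

Put $y_+=|K|p|u|/120$, so that $0\le y_+\le r$. Put $y_-=|K|d^2$ if $d>p/120$, and $y_-=0$ otherwise. Then
$$|\bar b/a-\tau|\le r-\frac{|K|p(d+|u|)}{120}+|K|d^2\le r-y_++y_-.$$
Squaring shows that the left side of (2.6) is at least
$$|a|^2\Big(\frac{y_+}2-y_--\frac{y_-^2}{2r}\Big).$$
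Because $|u|\le12/11$ and $2p<1$,
$$|a|^2\frac{y_+}{2}=\frac{p|K||u|^{1+2p}}{240}\ge\frac{p\cos\varphi}{300}|u|^2.$$
If $y_-\ne0$, then $|a|^2=(s/d_1)^{2p}\le(120s/p)^{2p}\le240s^{2p}$. Finally, $d<2.1$ and $r\ge1.82p$ give $y_-+y_-^2/(2r)\le2d^2/p$. This proves (2.6). □

## 3. Fractional averaging projection algorithm

Sections 3 and 4 use the same standing hypotheses as [3].

**Assumption 1.**

(i) VI$(A,C)$ has a solution $x^*$.

(ii) $A:H\to H$ is $\eta$-strongly pseudo-monotone.

(iii) $A$ is $L$-Lipschitz.

The solution is unique by (ii), and (i) in fact follows from (ii) and (iii) [8].

---

**Algorithm 1** (Fractional averaging projection algorithm)

Take $p\in[0,1/2)$, $s\in(0,1]$, $\lambda>0$, $\beta\in[0,1)$ and $x_0\in C$. Define $\sigma$ by (2.5) if $p>0$, and put $\sigma=s$ if $p=0$. For $n\le0$ put $x_n=w_n=y_n=x_0$ and $g_n=Ax_0$. Start with $n=1$.

1. Compute
$$x_n=P_C\big((1-\beta)x_{n-1}+\beta y_{n-1}-\lambda(2g_{n-1}-g_{n-2})\big).\tag{3.1}$$
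2. Compute
$$y_n=\frac{sx_n+y_{n-1}}{1+s},\qquad w_n=\sum_{j\ge0}\omega_j(p,s)\,x_{n-j},\qquad g_n=\sum_{j\ge0}\omega_j(p,\sigma)\,Aw_{n-j}.\tag{3.2}$$
3. Increase $n$ by one and return to step 1.

---

**Remark 3.1.** The sums in (3.2) are finite convex combinations, since the vectors with $j\ge n$ all coincide. In particular $w_n\in C$. An iteration uses one projection and one new value of $A$. It also forms two combinations of $O(n)$ stored vectors, and this cost is not counted in our rates. The operator $M$ does not appear in the algorithm.

**Theorem 3.2.** Let Assumption 1 hold, and let $A$ be $q$-conditioned, where $q=\sin\pi p$ and $0<p<1/2$. Suppose that $0<s\le1$ and
$$0<\lambda\le\frac{pq}{2500\,Ls^{2p}},\qquad0<\beta\le\min\Big\{\frac\sigma6,\ \frac{\lambda\eta p\cos\pi p}{200}\Big\}.\tag{3.3}$$
Then Algorithm 1 satisfies, for all $N\ge1$,
$$\|x_N-x^*\|^2\le(1-\beta)^N\Big(2\|x_0-x^*\|^2+\frac{4\lambda}\beta\langle Ax_0,x_0-x^*\rangle\Big).\tag{3.4}$$
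Conditions (3.3) hold for
$$s=\kappa^{-1/\nu},\qquad\lambda=\frac{pq}{2500\,Ls^{2p}},\qquad\beta=2\cdot10^{-7}q^3(1-q^2)\,\kappa^{-1/\nu}.\tag{3.5}$$

*Proof.* Put $R^2=1/(1-\beta)$. Since $\beta\le\sigma/6<1/6$, we have $R^2\le1+\sigma/5$, so Lemma 2.6 applies. Fix $N\ge1$, write $h_n=2g_{n-1}-g_{n-2}$, and set
$$S=\sum_{n\le N}R^{2n}\langle h_n,x_n-x^*\rangle,\quad Y=\sum_{n\le N}R^{2n}\|y_n-x^*\|^2,\quad D=\sum_{n=1}^NR^{2n}\|x_n-x_{n-1}\|^2.$$
The first two sums include all negative $n$. They converge because the sequences are constant there. The main step is to prove
$$S\ge\frac{\eta p\cos\varphi}{300}\,Y-\frac{500Ls^{2p}}{pq}\big(D+R^{2N+2}\|x_N-x^*\|^2\big).\tag{3.6}$$

*Step 1: notation.* We work with two-sided $H$-valued sequences, with squared norm $\sum_{n\in\mathbb Z}R^{2n}\|\xi_n\|^2$. Let $a*\xi$ denote convolution with the Taylor coefficients of $a$, and similarly for $b$ and $u$. These three functions are analytic in a disc of radius greater than $R^2$, so the convolutions are bounded operators. Define
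$$\xi_n=x_n-x^*,\quad f_n=Aw_n-Ax^*\quad(n\le N),\qquad\xi_n=f_n=0\quad(n>N).$$
Let $e=a*\xi$. Since $a(1)=b(1)=u(1)=1$, for $n\le N$ we have
$$e_n=w_n-x^*,\qquad(u*\xi)_n=y_n-x^*,\qquad(b*f)_n=h_n-Ax^*.$$
Let $v$ be the image of $\xi$ under the adjoint of convolution with $b=\sum_jb_j\zeta^j$, that is, $v_n=\sum_{j\ge0}b_jR^{2j}\xi_{n+j}$. Then $v_n=0$ for $n>N$, and
$$S=\sum_{n\le N}R^{2n}\langle f_n,v_n\rangle+\sum_{n\le N}R^{2n}\langle Ax^*,\xi_n\rangle.\tag{3.7}$$

*Step 2: use of the hypotheses on $A$.* By (1.1), $\langle Ax^*,\xi_n\rangle\ge0$ for all $n$. The coefficients of $a$ are nonnegative and $\tau a(R^2)\le1$. Therefore
$$\tau\sum_{n\le N}R^{2n}\langle Ax^*,e_n\rangle\le\tau a(R^2)\sum_{n\le N}R^{2n}\langle Ax^*,\xi_n\rangle\le\sum_{n\le N}R^{2n}\langle Ax^*,\xi_n\rangle.$$
Substituting this into (3.7) gives
$$S\ge\sum_{n\le N}R^{2n}\big(\tau\langle Aw_n,e_n\rangle+\langle f_n,v_n-\tau e_n\rangle\big).$$
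Since $w_n\in C$, we may apply (2.2) and (2.3) with $x=w_n$ and $y=x^*$. Each bracket is then at least
$$r\|e_n\|_M^2-\|e_n\|_M\|v_n-\tau e_n\|_M\ \ge\ \frac{r^2\|e_n\|_M^2-\|v_n-\tau e_n\|_M^2}{2r}.$$
For $n>N$ the right side equals $(r^2-\tau^2)\|e_n\|_M^2/(2r)\le0$. Adding these terms can only decrease the sum, so
$$S\ge\frac1{2r}\sum_{n\in\mathbb Z}R^{2n}\big(r^2\|e_n\|_M^2-\|v_n-\tau e_n\|_M^2\big).\tag{3.8}$$

*Step 3: Parseval's identity.* For $\zeta=Re^{i\theta}$ let $\hat\xi(\zeta)=\sum_n\xi_n\zeta^n$, with values in the complexification of $H$. Then $\hat e=a\hat\xi$. Since $R^2/\zeta=\bar\zeta$ and $b$ has real coefficients, $\hat v=\bar b\,\hat\xi$. Parseval's identity for the Hilbert norm $\|\cdot\|_M$, together with (2.6), turns (3.8) into
$$\begin{aligned}S&\ge\frac1{2\pi}\int_0^{2\pi}\frac{r^2|a|^2-|\bar b-\tau a|^2}{2r}\,\|\hat\xi\|_M^2\,d\theta\\&\ge\frac{p\cos\varphi}{300}\sum_{n\in\mathbb Z}R^{2n}\|(u*\xi)_n\|_M^2-\frac{500s^{2p}}p\sum_{n\in\mathbb Z}R^{2n}\|\xi_n-\xi_{n-1}\|_M^2.\end{aligned}$$
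By (2.4), the first sum is at least $\eta Y$ and the second is at most $(L/q)(D+R^{2N+2}\|\xi_N\|^2)$. This proves (3.6).

*Step 4: the projection step.* By (2.1) and (3.1), for $1\le n\le N$,
$$(1-\beta)\langle x_n-x_{n-1},\xi_n\rangle+\beta\langle x_n-y_{n-1},\xi_n\rangle+\lambda\langle h_n,\xi_n\rangle\le0.$$
Expanding the first two inner products and dropping the term $\beta\|x_n-y_{n-1}\|^2$, we get
$$\|\xi_n\|^2+(1-\beta)\|x_n-x_{n-1}\|^2+2\lambda\langle h_n,\xi_n\rangle\le(1-\beta)\|\xi_{n-1}\|^2+\beta\|y_{n-1}-x^*\|^2.$$
Multiply by $R^{2n}$ and sum over $1\le n\le N$. The terms of $S$ with $n\le0$ add up to $\langle Ax_0,\xi_0\rangle/\beta$. Hence
$$R^{2N}\|\xi_N\|^2+(1-\beta)D+2\lambda S\le\|\xi_0\|^2+\frac{2\lambda}\beta\langle Ax_0,\xi_0\rangle+\beta R^2Y.\tag{3.9}$$
By (3.3) and (3.6),
$$2\lambda S\ge\tfrac43\beta Y-\tfrac25\big(D+R^{2N+2}\|\xi_N\|^2\big).$$
Since $R^2\le6/5$ and $1-\beta\ge5/6$, the terms in $Y$ and $D$ can be dropped from (3.9). What remains on the left is at least $\frac12R^{2N}\|\xi_N\|^2$. This proves (3.4).

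*Step 5: the choice (3.5).* Here $s^{-2p}/\kappa=s$, so $\lambda\eta=pqs/2500$. As $p\ge q/\pi$ and $\cos\varphi\ge1-q^2$, the second bound on $\beta$ in (3.3) holds. For the first bound, note that
$$(1/p-2)\log\sec\varphi\le(\pi-2\varphi)\tan\varphi\le2.$$
Thus $\sigma\ge\frac56e^{-2}(1-q^2)s$, and $\beta\le\sigma/6$ follows. □

**Remark 3.3.** The numerical constants have not been optimized. Apart from (2.4), the proof uses (2.2) and (2.3) only for $y=x^*$ and $x\in C$. So (3.4) holds for any $A:C\to H$ with a solution $x^*$ and these properties, even if $A$ is discontinuous away from $x^*$.

For $p=\beta=0$, Algorithm 1 is the scheme (1.3). We record its known rate, with the argument of [15] (see also [10]), for use in Section 4.

**Proposition 3.4.** Let Assumption 1 hold, and let $p=\beta=0$ and $0<\lambda\le1/(4L)$. Then
$$\|x_n-x^*\|^2\le\tfrac43(1+\lambda\eta)^{-n}\|x_0-x^*\|^2.$$

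*Proof.* Put $\xi_n=x_n-x^*$, $\Delta_n=x_n-x_{n-1}$ and
$$E_n=\|\xi_n\|^2-2\lambda\langle Ax_n-Ax_{n-1},\xi_n\rangle+\tfrac12\|\Delta_n\|^2.$$
Then $E_0=\|\xi_0\|^2$ and $\frac34\|\xi_n\|^2\le E_n\le\frac54\|\xi_n\|^2+\frac34\|\Delta_n\|^2$. From (2.1) and $\langle Ax_{n+1},\xi_{n+1}\rangle\ge\eta\|\xi_{n+1}\|^2$,
$$E_{n+1}+\tfrac12\|\Delta_{n+1}\|^2+2\lambda\eta\|\xi_{n+1}\|^2\le E_n-\tfrac12\|\Delta_n\|^2+2\lambda L\|\Delta_n\|\|\Delta_{n+1}\|\le E_n+\tfrac14\|\Delta_{n+1}\|^2.$$
Since $\lambda\eta\le1/4$, this gives $(1+\lambda\eta)E_{n+1}\le E_n$. □

## 4. Restarted fractional averaging projection algorithm

We now remove the need to know $\eta$, $L$ and $q$. For $x\in H$, define $T(x)=(z,v)$ by
$$z=P_C(x-Ax),\qquad v=x-z+Az-Ax.\tag{4.1}$$
For $k\ge1$, let $\Gamma_k$ be the set of tuples $(p,s,\lambda,\beta)$ with
$$p\in\Big\{\frac i{2k}:0\le i<k\Big\},\quad s\in\{2^{-i}:0\le i\le k\},\quad\lambda\in\{2^i:|i|\le k\},\quad\beta\in\{0\}\cup\{2^{-i}:1\le i\le k\}.$$

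---

**Algorithm 2** (Restarted fractional averaging projection algorithm)

Take any $x\in H$ and put $(z,v)=T(x)$ and $k=1$. Stop whenever $v=0$.

1. Give every tuple in $\Gamma_k$ the score $0$.
2. Repeat the following block $2|\Gamma_k|$ times.
   - Choose a tuple of least score. With these parameters, run $2^k$ iterations of Algorithm 1 from $x_0=z$, and compute $(z',v')=T(x_{2^k})$.
   - Replace the score of this tuple by $\|v'\|/\|v\|$. If $\|v'\|<\|v\|$, replace $(z,v)$ by $(z',v')$.
3. Increase $k$ by one and return to step 1.

---

Let $z_N$ be the stored point $z$ after $N$ evaluations of $A$. A block uses at most $2^k+2$ evaluations and $2^k+1$ projections.

**Theorem 4.1.** Let Assumption 1 hold. Then Algorithm 2 either stops at $x^*$ or satisfies
$$\limsup_{N\to\infty}\|z_N-x^*\|^{1/N}\le\exp\big(-c\max\{\kappa^{-1},\ q^3(1-q^2)\kappa^{-1/\nu}\}\big)\tag{4.2}$$
for every $q$ such that $A$ is $q$-conditioned. Here $c>0$ is an absolute constant.

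*Proof.* Let $(z,v)=T(x)$. By (2.1) and strong pseudo-monotonicity,
$$\eta\|z-x^*\|^2\le\langle Az,z-x^*\rangle\le\langle v,z-x^*\rangle.$$
Using also $x^*=P_C(x^*-Ax^*)$, we obtain
$$\|z-x^*\|\le\frac{\|v\|}\eta,\qquad\langle Az,z-x^*\rangle\le\frac{\|v\|^2}\eta,\qquad\|v\|\le(1+L)(2+L)\|x-x^*\|.\tag{4.3}$$
In particular, $v=0$ implies $z=x^*$. Assume from now on that the algorithm does not stop.

Call $\gamma>0$ *available* if there is a constant $B$ such that, for all large $k$, some tuple of $\Gamma_k$ yields $\|v'\|\le Be^{-\gamma2^k}\|v\|$ from every pair $(z,v)$ of the form (4.1).

Take $p=\beta=0$ and a power of two $\lambda\in[1/(8L),1/(4L)]$. Proposition 3.4 and (4.3) show that $\gamma=\frac12\log(1+1/(8\kappa))$ is available.

Next, let $A$ be $q$-conditioned with $q=\sin\pi p$ and $0<p<1/2$. Choose a power of two $s\in[\frac12\kappa^{-1/\nu},\kappa^{-1/\nu}]$. Then choose powers of two $\lambda$ and $\beta$, in this order, each between one quarter and one half of its bound in (3.3). As in Step 5 above, $\beta\ge c'q^3(1-q^2)\kappa^{-1/\nu}$ with $c'>0$ absolute. Let $p_k=\lfloor2kp\rfloor/(2k)$. For large $k$, the tuple $(p_k,s,\lambda,\beta)$ belongs to $\Gamma_k$, it satisfies (3.3) by continuity, and $A$ is $\sin(\pi p_k)$-conditioned. By (3.4) and (4.3), $\gamma=\beta/2$ is available.

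It remains to show that the factor is at most $e^{-\gamma/12}$ whenever $\gamma$ is available. For large $k$, the score of the corresponding tuple never exceeds $\theta_k=\exp(-\gamma(2^k+2)/2)$. A tuple whose score exceeds $\theta_k$ is therefore not chosen again in round $k$. So at least $|\Gamma_k|$ blocks of that round multiply $\|v\|$ by at most $\theta_k$, and no block increases $\|v\|$.

Put $W_k=2|\Gamma_k|(2^k+2)$. Round $k$ uses at most $W_k$ evaluations, and for $k\ge k_0$, say, it multiplies $\|v\|$ by at most $e^{-\gamma W_k/4}$. Since $W_{k+1}/W_k\to2$, an index $N$ in round $k+1$ satisfies $N\le3\sum_{i=k_0}^kW_i$ when $k$ is large. Hence $\|v\|=O(e^{-\gamma N/12})$, and (4.3) completes the proof. □

**Remark 4.2.** The coefficient $q^3(1-q^2)$ costs at most a logarithmic factor. Put $\ell=\log(e\kappa)$. If $q\le2/\ell$, then $\kappa^{-1/\nu}\le\kappa^{q-1}\le e^2/\kappa$. Otherwise apply (4.2) with $\sin(\arcsin q-1/\ell)$ in place of $q$, which changes $\kappa^{-1/\nu}$ by a factor of at most $e$. In both cases, for every $q\in(0,1]$ such that $A$ is $q$-conditioned, the factor of Algorithm 2 is at most $\exp(-c''\kappa^{-1/\nu}/\ell^3)$ with $c''>0$ absolute.

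## 5. Examples and lower bounds

The examples in this section are analytic. The first shows that $q$ can stay fixed while $\kappa\to\infty$.

**Example 5.1.** Let $F$ be $\eta_0$-strongly pseudo-monotone and $L_0$-Lipschitz on a Hilbert space $H'$. Let $G:H\to H'$ be linear, with $m_1\|x\|\le\|Gx\|\le m_2\|x\|$ and $m_1>0$. Put $Ax=G^*F(Gx)$. Then $A$ satisfies Assumption 1 with
$$\kappa=(L_0/\eta_0)(m_2/m_1)^2.$$
On the other hand, (2.2) and (2.3) hold with $M=L_0G^*G$ and $q=\eta_0/L_0$, whatever $G$ is.

(a) Let $F(x)=(e^{-\|x\|^2}+\frac13)x$, an operator of the type tested in [3], and let $G$ be invertible. Then $A$ is not monotone, and it is $\frac14$-conditioned.

(b) Let $G$ be the discrete gradient, with zero boundary values, on a grid of width $h$ in the unit cube. Let $F$ apply at each node a strongly monotone Lipschitz map with $\eta_0/L_0=1/2$, which need not be differentiable or a gradient. Let $C$ be the set of grid functions lying above an obstacle, so that $P_C$ is a coordinatewise maximum. Here $\kappa$ is of order $h^{-2}$. The guaranteed factor is $1-O(h^4)$ in [3] and $1-\Theta(h^2)$ in [10]. Theorems 3.2 and 4.1 give $1-ch^{3/2}$.

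For $C=H$, a *linear span method* is one whose evaluation points and outputs satisfy $x_n\in x_0+\operatorname{span}\{Ax_0,\dots,Ax_{n-1}\}$. The coefficients may be chosen adaptively. Algorithms 1 and 2, the schemes (1.2) and (1.3), and the extragradient method are of this type.

**Theorem 5.2.** Let $0<\eta<L$ and $0<q\le1$. There is an affine operator on $H=C=\ell^2(\mathbb Z)$ that is $\eta$-strongly monotone, $L$-Lipschitz and $q$-conditioned, on which every linear span method started at $0$ has factor at least
$$1-\Big(\frac4{\kappa-1}\Big)^{1/\nu}.$$

*Proof.* Put $\varepsilon=4/(\kappa-1)$ and
$$\Psi(\zeta)=\frac\eta\varepsilon\Big(\varepsilon-\frac{(1-\zeta)^\nu}\zeta\Big),\qquad0<|\zeta|\le1.$$
For $\zeta=e^{i\theta}$ with $0\le\theta\le2\pi$,
$$-\frac{(1-\zeta)^\nu}\zeta=\big(2\sin\tfrac\theta2\big)^\nu e^{i(\pi-\theta)(1-\nu/2)}.$$
This number has modulus at most $4$, and lies in the sector of half-angle $\pi(1-\nu/2)=\arccos q$ about the positive axis. Hence, on the unit circle,
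$$\operatorname{Re}\Psi\ge\eta,\qquad|\Psi|\le L,\qquad\operatorname{Re}\Psi\ge q|\Psi|.$$
Let $B$ and $M$ be the real convolution operators on $\ell^2(\mathbb Z)$ with symbols $\Psi$ and $|\Psi|$. Let $x^*$ be the unit vector at the index $0$, and put $Ax=B(x-x^*)$. Parseval's identity and the Cauchy–Schwarz inequality give all the stated properties of $A$.

By induction, a linear span method satisfies $x_n-x^*=-Q_n(B)x^*$, where $Q_n$ is a polynomial of degree at most $n$ with $Q_n(0)=1$. The function $\Phi(\zeta)=\zeta^nQ_n(\Psi(\zeta))$ is analytic in the unit disc and continuous on its closure. The $\ell^2$ norm of its Taylor coefficients equals $\|x_n-x^*\|$.

There is $\zeta_0\in(0,1)$ with $(1-\zeta_0)^\nu=\varepsilon\zeta_0$, that is, $\Psi(\zeta_0)=0$. By the Cauchy–Schwarz inequality,
$$\zeta_0^n=\Phi(\zeta_0)\le(1-\zeta_0^2)^{-1/2}\|x_n-x^*\|.$$
Since $\zeta_0\ge1-\varepsilon^{1/\nu}$, the theorem follows. □

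Finally, consider stationary schemes of memory $m$ for $C=H$:
$$x_{n+1}=\sum_{i=0}^{m-1}(\alpha_ix_{n-i}-\beta_iAx_{n-i}),\qquad\sum_{i=0}^{m-1}\alpha_i=1.\tag{5.1}$$
The real coefficients may depend on $\eta$, $L$ and $q$. With constant parameters, the evaluation points of (1.2), of (1.3), of the golden ratio algorithm and of the usual inertial gradient methods satisfy (5.1) with $m\le2$.

**Theorem 5.3.** For $m\ge1$ and $0<q<1$ there is a constant $K(m,q)$ with the following property. If $\kappa\ge4/q$, then every scheme (5.1) has factor at least $1-K(m,q)/\kappa$, for suitable starting points, on some $\eta$-strongly monotone, $L$-Lipschitz, $q$-conditioned linear operator on $\mathbb R^2$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by any number in
$$\Sigma=\{z:\ \eta/q\le|z|\le L,\ |\arg z|\le\arccos q\}$$
is an operator of the required kind, with $M=|z|I$. Put
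$$U(t)=t^m-\sum_i\alpha_it^{m-1-i},\qquad V(t)=\sum_i\beta_it^{m-1-i}.$$
If $U(t)+zV(t)=0$, then $x_n=t^n$ satisfies (5.1). Let $\rho$ be the largest modulus of such a root over $z\in\Sigma$. We may assume $\rho<1$. Then $V(1)\ne0$, because $U(1)=0$. So $\Psi=-U/V$ has a zero at $1$ and a pole at infinity, and
$$\Psi(1+w)=c_0w^k\prod_j(1-w/w_j)^{\pm1},$$
with $c_0\neq0$, $k\ge1$ and at most $2m$ factors.

For $t>0$ put $\Theta(t)=|c_0|t^k\prod_j\max\{1,t/|w_j|\}^{\pm1}$, with the same signs. As a function of $\log t$, the function $\log\Theta$ is continuous and piecewise linear, has integer slopes at most $m$, and runs from $-\infty$ to $+\infty$.

Call $t$ *regular* if $t/|w_j|\notin[1/B,B]$ for all $j$. If $B=B(m,q)$ is large enough, then for regular $t$,
$$\Psi(1+te^{i\theta})=\Theta(t)e^{i(\theta_0+l\theta)}(1+\epsilon),\qquad|\epsilon|\le\min\{\tfrac12,\sqrt{1-q^2}\},$$
where $l$ is the slope at $t$ and $\theta_0$ does not depend on $\theta$.

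Suppose that $t$ is regular, $l\ge1$ and $2\eta/q\le\Theta(t)\le L/2$. Choose $|\theta|\le\pi/l$ with $\theta_0+l\theta\in2\pi\mathbb Z$. Then $\Psi(1+te^{i\theta})\in\Sigma$, so $|1+te^{i\theta}|\le\rho<1$. This forces $|\theta|>\pi/2$, hence $l=1$. It also forces $1-\rho\le t\le2$.

The irregular values of $t$ have logarithmic measure at most $4m\log B$. Since $\Theta$ must climb across $[2\eta/q,L/2]$,
$$\log\frac{q\kappa}4\le4m^2\log B+\log\frac2{1-\rho}.$$
The theorem follows with $K(m,q)=8B^{4m^2}/q$. □

## 6. Conclusion

Fractional averaging of the iterates and of the operator values accelerates projection methods for strongly pseudo-monotone Lipschitz problems that are well conditioned in some inner product. For fixed $q\in(0,1)$, the cost per digit of accuracy is of order $\kappa^{\pi/(\pi+2\arcsin q)}$, which is optimal among linear span methods. The restarted algorithm attains this order asymptotically without any problem constants, and it keeps the order $\kappa$ on the whole class considered in [3]. Our numerical constants are large, and we make no claim about practical speed. Theorem 5.3 shows that the memory of a stationary scheme with this rate must grow with $\kappa$. We leave open how slowly it can grow.
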